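\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{tcolorbox}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\tcbset{colback=blue!5!white,colframe=blue}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Robust Q-Learning with an Instance-Optimal Corruption Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an adversary rewrites the rewards in an $\eps$-fraction of the rounds of synchronous Q-learning. Maity and Mitra showed that $Q^*$ can then be learned up to an error of order $\sqrt{\eps}/(1-\gamma)$, and later showed that this is optimal in the worst case. We determine the corruption error of every MDP. If the reward noise has $L^p$ norm at most $\sigma$, where $1<p\le\infty$, then the optimal corruption error for a given transition kernel is, up to universal constants,
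\[
\sigma\max_d\big(\eps^{1-1/p}\|d\|_p+\eps\|d\|_2\big),
\]
where $d$ ranges over the discounted occupancy measures. Our upper and lower bounds also account for the gaps between policies. On large, rapidly mixing MDPs this error does not depend on the horizon. In contrast, any learner that uses only the reward histogram of each state-action pair pays the factor $1/(1-\gamma)$ on every MDP. Our algorithm is not given $\eps$, and for $p\ge2$ its statistical error has the minimax order $\tilde O((1-\gamma)^{-3/2}T^{-1/2})$. It uses an exponential-time search. For $p=2$ we attain the same limiting error in polynomial time, given $\eps$ but no upper bound on the means or variances.
\end{abstract}

\section{Introduction}
We consider the problem of estimating the optimal state-action value function $Q^*$ of a discounted Markov decision process (MDP) from unreliable rewards. In each of $T$ rounds, a simulator supplies one reward and one transition for every state-action pair. An adversary may replace all the rewards in an $\eps$-fraction of the rounds. Write $H=1/(1-\gamma)$ for the effective horizon, and let $\bar r$ bound the means and standard deviations of the rewards. For $\eps<1/16$, Maity and Mitra~\cite[Theorem 4]{MM24} obtained the error bound
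\begin{equation}\label{eq:old}
\tilde O\big(\bar rH^{5/2}/\sqrt T\big)+O\big(\bar rH\sqrt{\eps}\big).
\end{equation}
The second term remains however many samples are collected. It is as large as the range of $Q^*$ times $\sqrt\eps$, so it can easily exceed the differences between actions. Subsequent work~\cite{MM25,MM26} showed that a term of order $\sigma H\sqrt\eps$ is minimax optimal, where $\sigma^2$ bounds the variances. However, the hard instance has one state and one action. This leaves two questions open.
\begin{tcolorbox}
\emph{Q1. How large must the corruption error be on a given MDP?}\\
\emph{Q2. Can one algorithm attain that error on all MDPs at once?}
\end{tcolorbox}

\textbf{Contributions.} We answer both questions in the model of~\cite{MM24}, for every moment exponent $p\in(1,\infty]$.

$\bullet$ \textbf{A Barrier for Per-Pair Filtering.} Theorem~\ref{thm:barrier} shows that learners based on per-pair reward histograms incur an error of order $\sigma H\eps^{1-1/p}$ on every MDP. To do better, one must use the fact that the same rounds are corrupted for all pairs.

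$\bullet$ \textbf{A Joint Reward Estimator.} We construct a robust mean estimator for vectors with independent coordinates (Theorem~\ref{thm:phase}). Its corruption error is bounded jointly over all the coordinates, while its statistical error grows only logarithmically with their number.

$\bullet$ \textbf{Instance-Optimal Corruption Error.} Our main result, Theorem~\ref{thm:main}, improves both terms of~\eqref{eq:old}. The factor $H^{5/2}$ becomes $H^{3/2}$. The corruption term becomes at most
\[
O\big(\bar r\,\eps\max\nolimits_d\|d\|_2\big)\ \text{ for bounded rewards},\qquad
O\big(\sigma\sqrt\eps\max\nolimits_d\|d\|_2\big)\ \text{ for bounded variances}.
\]
Here $d$ ranges over the occupancy measures. These have $\|d\|_1=H$, whereas $\|d\|_2$ can be $O(1)$. Theorem~\ref{thm:lower} gives a matching lower bound for every transition kernel and every vector of mean rewards.

$\bullet$ \textbf{A Polynomial-Time Algorithm.} For bounded variances, Theorem~\ref{thm:poly} reaches the optimal corruption error in polynomial time. It needs no upper bound on the means or variances, and its guarantee is never of larger order than~\eqref{eq:old}.

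\textbf{Related Work.} The closest work is~\cite{MM24}, together with its extensions to TD learning~\cite{MMTD}, to asynchronous sampling with unknown reward statistics~\cite{MM25}, and to corrupted next states~\cite{MM26}. The Q-learning algorithms in these papers filter each pair separately and take $\eps$ as an input. Their best corruption term for rewards is $O(\sigma H\sqrt\eps)$. For bounded rewards, the clipped mean analyzed in~\cite{MM26} gives $O(\bar rH\eps)$. High-dimensional robust estimators have been used for offline RL in linear MDPs~\cite{ZCZS}. Without corruption, the rate $H^{3/2}/\sqrt T$ is due to Azar, Munos and Kappen~\cite{AMK}, and is also attained by variance-reduced Q-learning~\cite{Wai}. We use the total-variance argument of~\cite{AMK} and claim no novelty for that step. Instance-dependent rates without corruption are studied in~\cite{KXWJ}.

Efficient joint estimators that avoid the dimension factor lost by coordinatewise methods were developed in~\cite{DKKLMS,LRV}. Product distributions are treated in~\cite{DKKLMS,KDXL,NST}. For bounded coordinates, the population version of our $O(\eps)$ bound follows from an inequality of Kontorovich~\cite{Kon}. Our estimator builds on Bahmani's use of the empirical characteristic function~\cite{Bah}. We transform each coordinate so that independence can be exploited under any moment condition. We adapt to $\eps$ by Lepski's method~\cite{Lep,JOR}, and our lower bounds follow the usual two-point scheme of robust statistics~\cite{CGR}. The polynomial-time algorithm borrows truncation and semidefinite relaxation from robust sparse estimation~\cite{BDLS,DKLP}.

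\section{Background and Problem Formulation}
\textbf{MDP Model.} The MDP has finite state and action spaces $\mc S$ and $\mc A$, transition kernel $P$, and discount factor $\gamma\in(0,1)$. Let $\mc Z=\mc S\times\mc A$ and $N=|\mc Z|$. The reward $r(z)$ at $z\in\mc Z$ has mean $R(z)$. For some $p\in(1,\infty]$ and $\sigma>0$, we assume that
\begin{equation}\label{eq:moment}
\|r(z)-R(z)\|_{L^p}\le\sigma\qquad\text{for all }z\in\mc Z.
\end{equation}
Put $\bar r=\max\{\|R\|_\infty,\sigma\}$, and define $q\in[1,\infty)$ by $1/p+1/q=1$. The two settings of~\cite{MM24} are $p=\infty$ and $p=2$. We write $B_q$ for the unit $\ell_q$ ball of $\mathbb R^{\mc Z}$. The letter $C$ denotes a universal constant, independent even of $p$, whose value may change between occurrences.

For a deterministic policy $\pi$ and an initial pair $z$, the \emph{occupancy measure} is
\[
d^\pi_z(z')=\sum_{k\ge0}\gamma^k\,\mathbb P_\pi(z_k=z'\mid z_0=z),\qquad\text{so that }\|d^\pi_z\|_1=H.
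\]
For any reward vector $f$, let $Q^\pi_f(z)=\langle d^\pi_z,f\rangle$ and $Q^*_f(z)=\max_\pi Q^\pi_f(z)$. We omit the subscript when $f=R$. These formulas give $\|Q^*_f-Q^*_{f'}\|_\infty\le H\|f-f'\|_\infty$ and $Q^*_{f+c\mathbf 1}=Q^*_f+cH\mathbf 1$.

\textbf{Synchronous Sampling.} In round $t=1,\dots,T$, the simulator draws a reward $r_t(z)$ and a next state $s_t(z)\sim P(\cdot|z)$ for every $z$. All these draws are mutually independent.

\textbf{Attack Model.} The adversary knows the MDP and sees all draws up to and including the current round. It replaces the vector $r_t$ by an arbitrary vector $y_t$. For every $t$, it may alter at most $\eps t$ of the first $t$ rounds. The learner observes $y_t$ and the true next states. This is the strong-contamination model of~\cite{MM24}, and we assume $\eps\le1/16$ throughout.

\begin{tcolorbox}
\begin{problem}
For each $(P,R)$, determine the part of the error $\|\widehat Q-Q^*\|_\infty$ that no amount of data can remove, and attain it without knowing $(P,R)$.
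\end{problem}
\end{tcolorbox}
The answer will be expressed through the quantities
\begin{align}
\Omega_\eps(\rho)&=\max_{z,\pi}\Big\{\rho\big(\eps^{1/q}\|d^\pi_z\|_p+\eps\|d^\pi_z\|_2\big)-\big(Q^*(z)-Q^\pi(z)\big)\Big\},\label{eq:Omega}\\
\Gamma_\eps(P)&=\max_{z,\pi}\big(\eps^{1/q}\|d^\pi_z\|_p+\eps\|d^\pi_z\|_2\big).\nonumber
\end{align}
Policies that are far from optimal do not affect $\Omega_\eps$. We always have
\begin{equation}\label{eq:compare}
0\le\Omega_\eps(\rho)\le\rho\,\Gamma_\eps(P)\le2\rho H\eps^{1/q}.
\end{equation}
The middle inequality is an equality when all policies are optimal, for example when $R=0$.

\section{Motivation}
The last bound in~\eqref{eq:compare} can be very loose. Suppose that, under every policy and from every initial pair, the state at step $k_0\ge1$ takes each value with probability at most $\kappa/|\mc S|$. By the Markov property, the same holds at all later steps. The law of $z_k$ then has $\ell_p$ norm at most $(\kappa/|\mc S|)^{1/q}$ for $k\ge k_0$, and hence
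\[
\|d^\pi_z\|_p\le k_0+H(\kappa/|\mc S|)^{1/q}.
\]
Applying this with the exponents $p$ and $2$ gives
\begin{equation}\label{eq:mixing}
\Gamma_\eps(P)\le2(k_0+1)\eps^{1/q}\qquad\text{whenever }|\mc S|\ge\kappa H^{\max\{q,2\}}.
\end{equation}
This bound is free of the horizon. Our first result shows that per-pair statistics cannot benefit from it. Call a learner \emph{histogram-based} if it depends on the rewards only through the $N$ multisets $\{y_1(z),\dots,y_T(z)\}$. Such a learner may use the transitions in any way, and may even know $P$.

\begin{tcolorbox}
\begin{theorem}\label{thm:barrier}
Fix any $(P,R)$, $\eps\in(0,1/16]$ and $T\ge6\eps^{-1}\log(4N)$. For every histogram-based learner, there are reward distributions satisfying~\eqref{eq:moment}, with mean $R$ up to a constant shift, and an admissible attack, under which its error is at least $\sigma H\eps^{1/q}/8$ with probability at least $3/8$.
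\end{theorem}
\end{tcolorbox}
\begin{proof}
Let $w=\eps/2$. In the first instance there is no attack, and $r(z)$ equals $R(z)$ plus a spike of height $\frac\sigma2w^{-1/p}$ that occurs with probability $w$. Condition~\eqref{eq:moment} holds, and the mean is $R+c\mathbf 1$ with $c=\frac\sigma2w^{1/q}\ge\sigma\eps^{1/q}/4$. The spike counts $K_z$ are independent $\mathrm{Bin}(T,w)$ variables. By Chernoff's bound, $\max_zK_z>\eps T$ with probability at most $Ne^{-\eps T/6}\le1/4$.

In the second instance $r(z)=R(z)$ deterministically. The adversary draws counts $K_z$ with the same law. If all of them are at most $\eps T$, it adds a spike at $z$ in each of the last $K_z$ rounds. Otherwise it does nothing. This alters at most $(\eps T-(T-t))_+\le\eps t$ of the first $t$ rounds.

The learner's inputs in the two instances are within total variation distance $1/4$, and the two optimal value functions differ by $cH$. The two probabilities of an error of at least $cH/2$ therefore sum to at least $3/4$.
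\end{proof}

The algorithm of~\cite{MM24} also uses the order of the samples, but the first instance (with $p=2$) defeats it in the same way. For large $t$, both of its trimming levels equal $R(z)$ with high probability. It then updates with $R$ in place of the true mean $R+c\mathbf 1$.

\section{Jointly Robust Q-Learning Algorithm}
Our algorithm estimates the whole reward vector from the first half of the rounds, and runs Q-iteration on the transitions of the second half. Fix $\delta\in(0,1)$ and a sufficiently large universal constant $C_0$, and set
\[
n=\lfloor T/2\rfloor,\qquad L=\log\frac{300NT^2}{\delta},\qquad b=\Big(\frac{C_0L}{n}\Big)^{1/\max\{q,2\}},\qquad \mc K_\eta=\eta^{1/q}B_q+\eta B_2 .
\]
We assume $n\ge256C_0L$. Then $1/n\le b^q\le1/16$ and $1/n\le b^2\le1$.

$\bullet$ \textbf{The Phase Estimator.} Let $\eta\in[b^q,1/16]$ be a guess for the corruption fraction, and scale the data so that $\sigma=1$. Let $\psi(x)=\max\{-1,\min\{x,1\}\}$. For $x\ge0$, define the nondecreasing functions
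\[
g(x)=\min\{x^{q-1},x/\eta\},\qquad h(x)=xg(x)=\min\{x^q,x^2/\eta\},
\]
with $g(0)=0$. A \emph{pattern} is a vector $v\in(b\mathbb Z)^{\mc Z}$ such that $\sum_zh(|v_z|)\le\eta$. For a candidate mean $m$ and a pattern $v$, define the test
\begin{equation}\label{eq:test}
F_{m,v}(y)=\sin\Big(\sum_{z}\arcsin\psi\big(u_z\,(y(z)-m(z))\big)\Big),\qquad u_z=\frac{\sgn(v_z)\,g(|v_z|)}{100}.
\end{equation}
The test is bounded by one. The adversary can therefore move its average by at most $2\eta$, however many pairs it involves. By independence, its clean expectation is the imaginary part of a product, and the phases of the factors add. Small errors in many coordinates of $m$ thus combine into a detectable signal. The arcsine makes the imaginary part of each factor equal to a clipped mean, which prevents skewed rewards from biasing the test.

\begin{algorithm}[ht]
\caption{$\texttt{PHASE}(y_1,\dots,y_n;\eta)$}\label{alg:phase}
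\begin{algorithmic}[1]
\State Divide the data by $\sigma$.
\State For each $z$, let $m^0(z)$ be a root of $m\mapsto\sum_t\psi\big(\frac12\eta^{1/p}(y_t(z)-m)\big)$ (Huber's estimator~\cite{Hub}).
\State Among all $m\in(b\mathbb Z)^{\mc Z}$ with $\|m-m^0\|_\infty\le9\eta^{1/q}$, let $\widehat m$ minimize $\max_v|\frac1n\sum_tF_{m,v}(y_t)|$, where $v$ ranges over the patterns.
\State Return $\widehat R_\eta=\sigma\widehat m$.
\end{algorithmic}
\end{algorithm}

\begin{tcolorbox}
\begin{theorem}\label{thm:phase}
Let $r_1,\dots,r_n$ be i.i.d.\ vectors with independent coordinates satisfying~\eqref{eq:moment}, and let $\eta\in[b^q,1/16]$. With probability at least $1-\delta/(2T)$, for every sequence $(y_t)$ that differs from $(r_t)$ in at most $\eta n$ rounds,
\[
\widehat R_\eta-R\in\mc D_\eta\triangleq1000\,\sigma\,(\mc K_\eta+bB_\infty).
\]
\end{theorem}
\end{tcolorbox}

$\bullet$ \textbf{The Full Algorithm.} Algorithm~\ref{alg:main} tries a geometric grid of guesses $\eta$ and keeps the smallest one that is consistent with all the larger ones. Ties are broken by a fixed rule.

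\begin{algorithm}[ht]
\caption{Jointly Robust Q-Learning (inputs: $p,\sigma,\delta,T$)}\label{alg:main}
\begin{algorithmic}[1]
\State Compute $\widehat R_\eta=\texttt{PHASE}(y_1,\dots,y_n;\eta)$ for each $\eta\in\mc E=\{\min\{2^jb^q,1/16\}:j=0,1,\dots\}$.
\State Find the least $\widehat\eta\in\mc E$ such that $\bigcap_{\eta\in\mc E,\,\eta\ge\widehat\eta}(\widehat R_\eta+\mc D_\eta)\ne\emptyset$. Pick $\widehat R$ in this intersection.
\State Let $\widehat P$ be the empirical transition kernel of the last $n$ rounds.
\State Starting from $Q_0=0$, iterate $Q_{k+1}(z)=\widehat R(z)+\gamma\sum_{s}\widehat P(s|z)\max_aQ_k(s,a)$.
\State Return $\widehat Q=Q_{\lceil H\log T\rceil}$.
\end{algorithmic}
\end{algorithm}

\begin{tcolorbox}
\begin{theorem}[\textbf{Main result}]\label{thm:main}
Let $p\in(1,\infty]$, $\eps\in[0,1/16]$ and $T\ge CL$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies
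\[
\|\widehat Q-Q^*\|_\infty\le\Omega_\eps(C\sigma)+C\sigma H\Big(\frac LT\Big)^{\min\{\frac12,\,1-\frac1p\}}+C\bar rH^{3/2}\sqrt{\frac LT}.
\]
\end{theorem}
\end{tcolorbox}

\begin{tcolorbox}
\begin{theorem}[\textbf{Lower bound for every MDP}]\label{thm:lower}
Fix any $(P,R)$, $p\in(1,\infty]$, $\sigma>0$ and $\eps\in(0,1/16]$. There are two instances with kernel $P$ that satisfy~\eqref{eq:moment}, with mean rewards $R$ and $R'\in R+\sigma\mc K_\eps$, and admissible attacks on them, with the following property. For every $T$ and every learner, on at least one of the two instances the $\ell_\infty$ error is at least $\frac12\Omega_\eps(\sigma/64)$ with probability at least $3/8$.
\end{theorem}
\end{tcolorbox}
Theorems~\ref{thm:phase} and~\ref{thm:main} are proved in Section~\ref{sec:proof}, and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

\textbf{Discussion.} The corruption terms in Theorems~\ref{thm:main} and~\ref{thm:lower} agree for every $(P,R)$, up to a factor of two and a universal rescaling of $\sigma$. Now fix only $P$, and take the worst case over the rewards. Using~\eqref{eq:compare} in the upper bound and $R=0$ in the lower bound, we find that the minimax error at any fixed failure probability $\delta<3/8$ is
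\[
\Theta\big(\sigma\,\Gamma_\eps(P)\big)\qquad\text{as }T\to\infty .
\]
The constants are universal, and there is no logarithmic factor. On the MDPs in~\eqref{eq:mixing} with $k_0=O(1)$, the term $\bar rH\sqrt\eps$ of~\eqref{eq:old} becomes $\sigma\sqrt\eps$ for bounded variances and $\bar r\eps$ for bounded rewards. By Theorem~\ref{thm:barrier}, every histogram-based learner is worse on these MDPs by a factor of order $H$, even if it is minimax optimal.

For $p\ge2$, the second term in Theorem~\ref{thm:main} is dominated by the third. Up to logarithms, the third is the minimax rate without corruption~\cite{AMK}. For $p<2$, the second term is necessary up to logarithms even with a single state, by the lower bound for mean estimation in~\cite{DLLO}.

\begin{remark}
The gain uses two features of the model of~\cite{MM24}: the budget counts rounds, and the clean samples within a round are independent. We make no claim about asynchronous sampling or corrupted transitions. Algorithm~\ref{alg:main} is a batch method, and its search over patterns takes exponential time. Section~\ref{sec:poly} addresses the running time.
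\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We first translate errors in the rewards into errors in $Q^*$. We then bound the effects of the transition noise and of the adversary.

\begin{lemma}[\textbf{Error decomposition}]\label{lem:dec}
If $f-R\in\rho\mc K_\eps+\rho'B_\infty$, then $\|Q^*_f-Q^*\|_\infty\le\Omega_\eps(\rho)+H\rho'$.
\end{lemma}
\begin{proof}
The component in $\rho'B_\infty$ changes the value by at most $H\rho'$, so it suffices to treat $f=R+\theta$ with $\theta\in\rho\mc K_\eps$. H\"older's inequality gives $|\langle d,\theta\rangle|\le\rho(\eps^{1/q}\|d\|_p+\eps\|d\|_2)$ for every $d$. Hence
\[
Q^*_f(z)-Q^*(z)=\max_\pi\big\{\langle d^\pi_z,\theta\rangle-(Q^*(z)-Q^\pi(z))\big\}\le\Omega_\eps(\rho).
\]
If $\pi^*$ is optimal for $R$, then also $Q^*(z)-Q^*_f(z)\le-\langle d_z^{\pi^*},\theta\rangle\le\Omega_\eps(\rho)$.
\end{proof}

\noindent$\bullet$ \textbf{Bounding the Effect of Transition Noise.} We use the empirical Bernstein inequality~\cite[Theorem 4]{MP} in the following form. Take $n\ge2$ i.i.d.\ variables in $[0,M]$, and let $\Sigma$ be the variance of their empirical distribution. With probability at least $1-4e^{-L}$, their average is within $2\sqrt{\Sigma L/n}+5ML/n$ of their mean.

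\begin{lemma}[\textbf{Noise bound}]\label{lem:noise}
Fix $f\in\mathbb R^{\mc Z}$, and let $\widehat Q^*_f$ be the optimal Q-function for $(\widehat P,f)$. With probability at least $1-\delta/2$, we have $\|\widehat Q^*_f-Q^*_f\|_\infty\le44\|f\|_\infty H^{3/2}\sqrt{L/n}$.
\end{lemma}
\begin{proof}
Let $M=2H\|f\|_\infty$. After adding a constant to $f$, we may assume that $f\ge0$ and that both Q-functions take values in $[0,M]$. Write $Q=Q^*_f$ and $V(s)=\max_aQ(s,a)$, and define $\widehat V$ in the same way from $\widehat Q^*_f$. Put $\xi=\gamma(\widehat P-P)V$. For a policy $\pi$, let $\widehat P^\pi$ be the induced kernel on $\mc Z$, and let $U^\pi=(I-\gamma\widehat P^\pi)^{-1}$. This matrix is nonnegative and has row sums $H$. Set $G=\max_\pi\big\|U^\pi|\xi|\big\|_\infty$.

The difference $D=\widehat Q^*_f-Q$ equals $\gamma\widehat P(\widehat V-V)+\xi$. If $\pi$ is greedy for $Q$ and $\widehat\pi$ is greedy for $\widehat Q^*_f$, then
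\[
\gamma\widehat P^{\pi}D+\xi\le D\le\gamma\widehat P^{\widehat\pi}D+\xi .
\]
Thus $U^\pi\xi\le D\le U^{\widehat\pi}\xi$, and $\|D\|_\infty\le G$.

Let $\Sigma(z)$ be the variance of $\gamma V$ under $\widehat P(\cdot|z)$. With probability at least $1-4Ne^{-L}\ge1-\delta/2$, we have $|\xi|\le2\sqrt{\Sigma L/n}+5ML/n$ entrywise. The function $\Phi(x)=2Mx-x^2$ is increasing, concave and $2M$-Lipschitz on $[0,M]$, with $\Phi(0)=0$. Since $\gamma\widehat PV\le Q+|\xi|$, for every policy $\pi$ we get
\[
\Sigma=\Phi(\gamma\widehat PV)-\widehat P\,\Phi(\gamma V)\le\Phi(Q)+2M|\xi|-\gamma\widehat P^\pi\Phi(Q).
\]
Multiplying by $U^\pi$ gives $U^\pi\Sigma\le M^2+2MG$. With $x=HL/n$, the Cauchy--Schwarz inequality now yields
\[
G\le2\sqrt{x(M^2+2MG)}+5Mx\le2M\sqrt x+G/2+9Mx .
\]
If $x\le1$, then $\|D\|_\infty\le G\le22M\sqrt x$. If $x>1$, then $\|D\|_\infty\le M\le22M\sqrt x$ trivially.
\end{proof}

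\noindent$\bullet$ \textbf{Bounding the Effect of the Adversary.} We now prove Theorem~\ref{thm:phase}. By scaling, take $\sigma=1$, and write $\bar p=\min\{p,2\}$. We use Bernstein's inequality: if $n$ i.i.d.\ variables have variance at most $\Sigma$ and lie within $M$ of their mean, then with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:bern}
|\text{average}-\text{mean}|\le\sqrt{2\Sigma x/n}+Mx/n .
\end{equation}

\begin{lemma}[\textbf{One coordinate}]\label{lem:one}
Suppose that $\E X=0$, $\|X\|_{L^p}\le1$, $|u|\le1/2$ and $|u\theta|\le1/2$. Then $Y=\psi(u(X+\theta))$ satisfies
\[
|\E Y-u\theta|\le|u|\,|2u|^{p-1},\qquad \E Y^2\le2|u|^{\bar p}+2u^2\theta^2 .
\]
For $p=\infty$, the first bound is to be read as $\E Y=u\theta$.
\end{lemma}
\begin{proof}
We have $|Y-u(X+\theta)|\le(|uX|-\frac12)_+$. This vanishes if $p=\infty$, and is at most $\frac12|2uX|^p$ otherwise. For the second bound, use $|Y|\le|\psi(uX)|+|u\theta|$ and $\psi(x)^2\le|x|^{\bar p}$.
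\end{proof}

\begin{lemma}[\textbf{Initial estimate}]\label{lem:pilot}
With probability at least $1-4Ne^{-L}$, we have $\|m^0-R\|_\infty\le8\eta^{1/q}$ for every corruption of at most $\eta n$ rounds.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:one} with $X=r(z)-R(z)$, $u=\eta^{1/p}/2$ and $\theta=8\eta^{1/q}$, so that $u\theta=4\eta$. It gives $\E Y\ge3.5\eta$ and $\E Y^2\le3\eta^{\bar p/p}$. Since $b^q\le\eta$, we have $C_0L/n\le\eta$ if $p\le2$, and $C_0L/n\le\eta^{2/q}\le\eta$ if $p\ge2$. In both cases $\E Y^2\cdot L/n\le3\eta^2/C_0$.

By~\eqref{eq:bern}, for large $C_0$ the clean average of $Y$ exceeds $3\eta$ with probability at least $1-2e^{-L}$. Corruption lowers it by at most $2\eta$. The continuous nonincreasing function in line 2 of Algorithm~\ref{alg:phase} is therefore positive at $R(z)-8\eta^{1/q}$. The symmetric argument shows that it is negative at $R(z)+8\eta^{1/q}$. A union bound over $z$ finishes the proof.
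\end{proof}

Let $\mc M$ be the deterministic set of $m\in(b\mathbb Z)^{\mc Z}$ with $\|m-R\|_\infty\le17\eta^{1/q}$. Fix $m\in\mc M$ and a pattern $v$. Write $\theta=R-m$, $g_z=g(|v_z|)$ and $h_z=h(|v_z|)$. Since $h(1)=1>\eta$, we have $|v_z|\le1$ and $g_z\le1$. Thus $|u_z\theta_z|\le0.17$, and Lemma~\ref{lem:one} applies to $Y_z=\psi(u_z(r(z)-m(z)))$.

For finite $p$ we have $g_z^{p-1}\le|v_z|$, and so $g_z^p\le h_z$. For every $p$ we have $g_z^2\le h_z/\eta$. Consequently
\begin{equation}\label{eq:gsum}
\sum\nolimits_zg_z^{\bar p}\le1 .
\end{equation}
Define $\varphi_z=\E e^{i\arcsin Y_z}=\alpha_z+i\beta_z$. Then $\beta_z=\E Y_z$ and $\alpha_z=\E\sqrt{1-Y_z^2}\ge1-\E Y_z^2$. Independence and Lemma~\ref{lem:one} give
\begin{equation}\label{eq:phi}
\E F_{m,v}(r)=\operatorname{Im}\prod_z\varphi_z,\qquad
|\beta_z-u_z\theta_z|\le\frac{h_z}{100},\qquad
1-\alpha_z\le\frac{g_z^{\bar p}}{50}+2u_z^2\theta_z^2 .
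\end{equation}

\begin{lemma}[\textbf{Uniform concentration}]\label{lem:unif}
With probability at least $1-280Nne^{-L}$, for all $m\in\mc M$ and all patterns $v$,
\[
\Big|\frac1n\sum_tF_{m,v}(r_t)-\E F_{m,v}(r)\Big|\le\frac\eta8 .
\]
\end{lemma}
\begin{proof}
The test for $v=0$ vanishes identically, so let $v$ have $k\ge1$ nonzero entries. The test is the imaginary part of a complex variable of modulus one with mean $\prod_z\varphi_z$. Using~\eqref{eq:phi} and $|\theta_z|\le17$, we bound its variance by
\[
1-\prod_z|\varphi_z|^2\le2\sum_z(1-\alpha_z)\le\sum_zg_z^{\bar p}\triangleq\Sigma .
\]
We claim that
\begin{equation}\label{eq:entropy}
kL/n\le\eta/C_0\qquad\text{and}\qquad\Sigma\cdot kL/n\le\eta^2/C_0 .
\end{equation}
Each nonzero entry of $v$ has magnitude at least $b$, so $kh(b)\le\eta$.

\textbf{Case I: $p\le2$.} Here $h(b)=b^q=C_0L/n$ and $\Sigma\le\sum_zh_z\le\eta$, which gives~\eqref{eq:entropy}.

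\textbf{Case II: $p>2$.} Here $b^2=C_0L/n$, the ratio $g(x)/x$ is nonincreasing, and $g(b)\ge b$. Hence $\Sigma\le\eta\,g(b)/b$ and $kb^2\le\eta\,b/g(b)\le\eta$. Again~\eqref{eq:entropy} follows.

Apply~\eqref{eq:bern} with $x=kL$ and $M=2$. For large $C_0$, the deviation of this test exceeds $\eta/8$ with probability at most $2e^{-kL}$. The test depends on $(m,v)$ only through the $k$ triples $(z,v_z,m(z))$ with $v_z\ne0$. There are at most $N\cdot(2/b)\cdot(35/b)\le70Nn$ possible triples. The total failure probability is thus at most $2\sum_{k\ge1}(70Nne^{-L})^k\le280Nne^{-L}$.
\end{proof}

The next lemma is the key step. It shows that a candidate which passes all the tests has a small error jointly over the pairs.

\begin{lemma}[\textbf{Detection}]\label{lem:detect}
Let $m\in\mc M$. If $|\E F_{m,v}(r)|\le5\eta$ for every pattern $v$, then $R-m\in1000(\mc K_\eta+bB_\infty)$.
\end{lemma}
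\begin{proof}
Let $\theta=R-m$, and define
\[
v^*_z=\sgn(\theta_z)\,b\,\Big\lfloor\frac{|\theta_z|}{1000b}\Big\rfloor,\qquad\text{so that }\|\theta-1000v^*\|_\infty\le1000b .
\]
Suppose first that $\sum_zh(|v^*_z|)\le\eta$. The coordinates on which $h(|v^*_z|)=|v^*_z|^q$ form a vector in $\eta^{1/q}B_q$. The others form a vector in $\eta B_2$. So $v^*\in\mc K_\eta$, and the conclusion holds.

Suppose instead that $\sum_zh(|v^*_z|)>\eta$. We construct a test that violates the hypothesis. Put $c_z=g(|v^*_z|)|\theta_z|/100$. We have $1000|v^*_z|\le|\theta_z|\le17\eta^{1/q}$ and $g(\eta^{1/q})\le\eta^{1/p}$. Therefore
\[
10\,h(|v^*_z|)\le c_z\le0.17\eta .
\]
In particular $\sum_zc_z>10\eta$. Adding coordinates one at a time, we find a set $A$ with
\[
7\eta\le\sum\nolimits_{z\in A}c_z\le7.17\eta .
\]
Let $v$ equal $v^*$ on $A$ and zero elsewhere. Then $\sum_zh(|v_z|)\le0.717\eta$, so $v$ is a pattern. For this pattern, $u_z\theta_z=c_z$ on $A$ and $\varphi_z=1$ off $A$.

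By~\eqref{eq:phi}, $|\beta_z-c_z|\le c_z/1000$ on $A$. Hence all $\beta_z$ are nonnegative, and $6.99\eta\le\sum_z\beta_z\le7.18\eta$. By~\eqref{eq:gsum}, \eqref{eq:phi} and $\eta\le1/16$,
\[
\sum\nolimits_z(1-\alpha_z)\le0.02+2(0.17)(7.17)\eta^2\le0.03 .
\]
It follows that every $\alpha_z\ge0.97$, and that $\prod_z|\varphi_z|\ge0.97$. The argument $\vartheta_z\in[0,\pi/2)$ of $\varphi_z$ satisfies $\beta_z\le\sin\vartheta_z\le\vartheta_z\le\tan\vartheta_z\le\beta_z/0.97$. So $\vartheta=\sum_z\vartheta_z$ lies in $[6.99\eta,7.41\eta]\subset[0,0.47]$, where $\sin\vartheta\ge0.96\,\vartheta$. We obtain
\[
\E F_{m,v}(r)=\sin\vartheta\,\prod\nolimits_z|\varphi_z|\ge(0.96)(6.99)(0.97)\,\eta>5\eta,
\]
which is a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:phase}}]
The events of Lemmas~\ref{lem:pilot} and~\ref{lem:unif} both hold with probability at least $1-284Nne^{-L}\ge1-\delta/(2T)$. On these events, every candidate in Algorithm~\ref{alg:phase} belongs to $\mc M$. The corrupted average of each of its tests is then within $2\eta+\eta/8$ of the clean expectation.

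Let $m^\circ$ be a grid point nearest to $R$. It is a candidate, because $\|m^\circ-R\|_\infty\le b/2\le\eta^{1/q}$. For $m=m^\circ$ and any pattern, $|u_z\theta_z|\le h_z/200$, so~\eqref{eq:phi} gives $|\beta_z|\le h_z/50$. Complex numbers in the unit disc satisfy $|\operatorname{Im}(\varphi\varphi')|\le|\operatorname{Im}\varphi|+|\operatorname{Im}\varphi'|$. Hence $|\E F_{m^\circ,v}(r)|\le\sum_z|\beta_z|\le\eta/50$.

Since $\widehat m$ is a minimizer, every test at $m=\widehat m$ has clean expectation at most $\eta/50+2(2\eta+\eta/8)<5\eta$ in magnitude. Lemma~\ref{lem:detect} and the symmetry of $\mc D_\eta$ complete the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $\eta^*$ be the least element of $\mc E$ that is at least $\eps$. Then $\eta^*\le\max\{2\eps,b^q\}$. Since $|\mc E|\le T$, Theorem~\ref{thm:phase} shows that, with probability at least $1-\delta/2$, we have $R\in\widehat R_\eta+\mc D_\eta$ for all $\eta\ge\eta^*$ in $\mc E$. On this event $\widehat\eta\le\eta^*$, so both $R$ and $\widehat R$ lie in $\widehat R_{\eta^*}+\mc D_{\eta^*}$. Using $\mc K_{2\eps}\subset2\mc K_\eps$ and $\mc K_{b^q}\subset2bB_\infty$, we get
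\[
\widehat R-R\in2\mc D_{\eta^*}\subset4000\,\sigma\mc K_\eps+6000\,\sigma bB_\infty .
\]
In particular $\|\widehat R\|_\infty\le C\bar r$, and Lemma~\ref{lem:dec} gives $\|Q^*_{\widehat R}-Q^*\|_\infty\le\Omega_\eps(4000\sigma)+6000\,\sigma Hb$.

The vector $\widehat R$ is determined before the last $n$ rounds are drawn, so it is independent of $\widehat P$. We apply Lemma~\ref{lem:noise} conditionally on $\widehat R$. Outside a further event of probability $\delta/2$, it gives $\|\widehat Q^*_{\widehat R}-Q^*_{\widehat R}\|_\infty\le C\bar rH^{3/2}\sqrt{L/T}$. Finally, the iteration in line 4 is a $\gamma$-contraction, so $\|\widehat Q-\widehat Q^*_{\widehat R}\|_\infty\le H\|\widehat R\|_\infty/T$. Adding the three bounds proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
Let $(z_0,\pi)$ attain the maximum in~\eqref{eq:Omega} for $\rho=\sigma/64$, and put $d=d^\pi_{z_0}$. Choose $x\ge0$ with $\|x\|_q=1$ and $\langle d,x\rangle=\|d\|_p$. Let $x'=d/\|d\|_2$, and define
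\[
w_z=\eps x_z^q/8,\qquad\beta_z=\eps x'_z/8 .
\]
In both instances the rewards are $r(z)=R(z)+\frac\sigma4\zeta_z$, with independent $\zeta_z$. In the first, $\zeta_z$ is a uniform random sign. In the second, $\zeta_z$ is a spike of height $w_z^{-1/p}$ with probability $w_z$, and is otherwise a random sign with mean $\beta_z$. In both cases $\|\zeta_z\|_{L^p}\le2$, so the centered rewards have $L^p$ norm at most $\sigma$.

\noindent$\bullet$ \textbf{The Values Are Far Apart.} The mean reward $R'$ of the second instance satisfies
\[
R'(z)-R(z)=\frac\sigma4\big(w_z^{1/q}+(1-w_z)\beta_z\big)\ge\frac\sigma{64}\big(\eps^{1/q}x_z+\eps x'_z\big).
\]
The equality shows that $R'-R\in\sigma\mc K_\eps$. The inequality gives
\[
Q^*_{R'}(z_0)\ge\langle d,R'\rangle\ge Q^*_R(z_0)+\Omega_\eps(\sigma/64).
\]

\noindent$\bullet$ \textbf{The Observations Are Close.} In one round of the second instance, some spike occurs with probability at most $\sum_zw_z=\eps/8$. The Kullback--Leibler divergence of the biased signs from the uniform signs is at most $\sum_z\beta_z^2=(\eps/8)^2$. By Pinsker's inequality, the two laws of the reward vector are therefore within total variation distance $\eps/4$.

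In the first instance the adversary does nothing. In the second, it uses a maximal coupling in each round to draw a vector $r'_t$ with the law of the first instance, such that $\mathbb P(r'_t\ne r_t)\le\eps/4$. It reports $r'_t$ if its budget permits, and $r_t$ otherwise.

Let $K_t$ count the rounds $j\le t$ with $r'_j\ne r_j$. The indicators are i.i.d., so $K_t/t$ is a nonnegative reverse martingale with mean at most $\eps/4$. Doob's maximal inequality gives $\mathbb P(\sup_tK_t/t>\eps)\le1/4$. Outside this event the budget never binds, and the learner sees the entire sequence $(r'_t)$.

The laws of the observations in the two instances are thus within total variation distance $1/4$, for every $T$. The two probabilities of an error of at least $\frac12\Omega_\eps(\sigma/64)$ at $z_0$ must sum to at least $3/4$. \qed

\section{Tackling Computation and Unknown Reward Scales}\label{sec:poly}
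In this section $p=2$. The learner is given $\eps$ and a starting scale $\sigma_0\in(0,\sigma]$, which enters our guarantee only through the running time. It knows no upper bound on $\sigma$ or $\|R\|_\infty$. Reset the parameters to
\[
n=\lfloor T/3\rfloor,\qquad\eta=\max\{2\eps,L/n\},\qquad\tau=(\eta L/n)^{1/4}.
\]
For $n\ge8L$, they satisfy
\begin{equation}\label{eq:tau}
L/n\le\tau^2\le\eta\le1/8,\qquad\sqrt{L/n}\le L/(n\tau^2)=\tau^2/\eta .
\end{equation}
Let $m(z)$ be a median of the first $n$ rewards observed at $z$. From now on, $t$ and $t'$ range over the next $n$ rounds, at most $\eta n$ of which are corrupted. For a scale $\lambda$, let $x_t(z)$ be $y_t(z)$ clipped to the interval $[m(z)-\lambda/\tau,\,m(z)+\lambda/\tau]$. Consider the semidefinite program that minimizes $\nu\ge0$, over weights $w_t,w_{tt'}\in[0,1]$ and symmetric matrices $E$, subject to
\begin{equation}\label{eq:sdp}
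\begin{gathered}
\sum_t(1-w_t)\le\eta n,\qquad w_{tt'}\ge w_t+w_{t'}-1,\qquad
\max_z\sum_tw_t\mathbf 1\{x_t(z)\ne y_t(z)\}\le\nu\tau^2n,\\
\frac1{n^2\lambda^2}\sum_{t,t'}w_{tt'}(x_t-x_{t'})(x_t-x_{t'})^\top\preceq\nu I+E,\qquad
\max_{z,z'}|E_{zz'}|\le\nu\tau^2/\eta .
\end{gathered}
\end{equation}
Solve it to additive accuracy one for $\lambda=\sigma_0,2\sigma_0,4\sigma_0,\dots$. Stop at the first solution with $\nu\le C_1$, where $C_1$ is a large universal constant. Let $\widehat R$ be the average of the $x_t$ over $W=\{t:w_t\ge2/3\}$. Then run lines 3--5 of Algorithm~\ref{alg:main}.

\begin{tcolorbox}
\begin{theorem}\label{thm:poly}
Let $p=2$, $\eps\in[0,1/16]$ and $T\ge CL$. With probability at least $1-\delta$, this procedure solves at most $2+\log_2(\sigma/\sigma_0)$ semidefinite programs, each of size polynomial in $N$ and $T$, and its output satisfies
\[
\|\widehat Q-Q^*\|_\infty\le\Omega_\eps(C\sigma)+C\sigma H\Big(\frac{\eps L}T\Big)^{1/4}+C\bar rH^{3/2}\sqrt{\frac LT}.
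\]
\end{theorem}
\end{tcolorbox}
The middle term vanishes as $T\to\infty$. It is also at most $C\sigma H(\sqrt\eps+\sqrt{L/T})$, so the bound is never of larger order than~\eqref{eq:old}.

\begin{proof}
\textbf{Step 1: the clean data.} Fix $z$. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-e^{-n/8}$, at most $n/9+n/4$ of the first $n$ clean rewards lie farther than $3\sigma$ from $R(z)$. At most $n/16$ of these rounds are corrupted, and $1/9+1/4+1/16<1/2$. So $\|m-R\|_\infty\le3\sigma$ with probability at least $1-\delta/4$. We condition on the first $n$ rounds and assume this bound. Then $\E(r_t(z)-m(z))^2\le10\sigma^2$.

Let $\lambda^*\in[\sigma,2\sigma)$ be one of the scales in the sequence. Let $\bar x_t$ be the clean vector $r_t$ clipped at scale $\lambda^*$, let $\mu$ be its mean, and put $\xi_t=\bar x_t-\mu$. The inequality $(|a|-c)_+\le a^2/(4c)$ gives $\|\mu-R\|_\infty\le3\sigma\tau$. The coordinates of $\xi_t$ are independent, centered, and bounded by $4\sigma/\tau$. They have variance at most $\sigma^2$, since clipping is $1$-Lipschitz. Each coordinate is clipped with probability at most $10\tau^2$.

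For $z\ne z'$, the product $\xi_t(z)\xi_t(z')$ has mean zero and variance at most $\sigma^4$. The square $\xi_t(z)^2$ has variance at most $16\sigma^4/\tau^2$. Both are bounded by $16\sigma^2/\tau^2$. Apply~\eqref{eq:bern} with $x=2L$, and simplify using~\eqref{eq:tau}. With probability at least $1-\delta/4$, for all $z$ and all $z'\ne z$,
\begin{equation}\label{eq:clean}
\begin{gathered}
\Big|\frac1n\sum_t\xi_t(z)\Big|\le C\sigma\tau,\qquad\frac1n\sum_t\xi_t(z)^2\le C\sigma^2,\\
\Big|\frac1n\sum_t\xi_t(z)\xi_t(z')\Big|\le\frac{C\sigma^2\tau^2}{\eta},\qquad\#\{t:\bar x_t(z)\ne r_t(z)\}\le C\tau^2n .
\end{gathered}
\end{equation}

\textbf{Step 2: the search stops.} Let $\mc G$ be the set of uncorrupted rounds. At scale $\lambda^*$, take $w_t=\mathbf 1\{t\in\mc G\}$ and $w_{tt'}=w_tw_{t'}$. The matrix on the left of~\eqref{eq:sdp} is then at most $\frac2{n\sigma^2}\sum_t\xi_t\xi_t^\top$ in the semidefinite order. Let $E$ be the off-diagonal part of the latter matrix. By~\eqref{eq:clean}, this choice is feasible with $\nu$ equal to a universal constant. We take $C_1$ to exceed that constant by one. The search then stops at some scale $\lambda\le\lambda^*$.

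\textbf{Step 3: any accepted solution is accurate.} Consider the accepted scale and weights. At most $3\eta n$ rounds lie outside $W$, and $w_{tt'}\ge1/3$ for $t,t'\in W$. The set $J=W\cap\mc G$ omits at most $4\eta n\le n/2$ rounds. For $u\in\mathbb R^{\mc Z}$, write $[u]^2=\|u\|_2^2+(\tau^2/\eta)\|u\|_1^2$. We have the identity
\[
\sum_{t,t'\in W}\langle u,x_t-x_{t'}\rangle^2=2|W|\sum_{t\in W}\langle u,x_t-\widehat R\rangle^2 .
\]
Together with~\eqref{eq:sdp} and~\eqref{eq:clean}, it gives
\[
\frac1n\sum_{t\in W}\langle u,x_t-\widehat R\rangle^2\le C\sigma^2[u]^2,\qquad\frac1n\sum_t\langle u,\xi_t\rangle^2\le C\sigma^2[u]^2 .
\]
The vectors $x_t-\widehat R$ sum to zero over $W$. Applying the Cauchy--Schwarz inequality to the rounds omitted from $J$, we get
\begin{equation}\label{eq:two}
\Big|\frac1n\sum_{t\in J}\langle u,x_t-\widehat R\rangle\Big|\le C\sigma\sqrt\eta\,[u],\qquad
\Big|\frac1n\sum_{t\in J}\langle u,\bar x_t-\mu\rangle\Big|\le C\sigma\sqrt\eta\,[u]+C\sigma\tau\|u\|_1 .
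\end{equation}
It remains to compare $x_t$ with $\bar x_t$ on $J$. Since $\lambda\le\lambda^*$, the value $x_t(z)$ lies between $m(z)$ and $\bar x_t(z)$, and it differs from $\bar x_t(z)$ only if $x_t(z)\ne y_t(z)$. By~\eqref{eq:sdp}, for each $z$ this happens in at most $\frac32C_1\tau^2n$ rounds of $J$. Moreover, $\frac1n\sum_t(\bar x_t(z)-m(z))^2\le C\sigma^2$ by~\eqref{eq:clean}. The Cauchy--Schwarz inequality therefore gives
\[
\Big\|\frac1n\sum_{t\in J}(x_t-\bar x_t)\Big\|_\infty\le C\sigma\tau .
\]
We combine this with~\eqref{eq:two}, $|J|\ge n/2$ and $\|\mu-R\|_\infty\le3\sigma\tau$. For every $u$,
\[
\langle u,\widehat R-R\rangle\le C\sigma\big(\sqrt\eta\,\|u\|_2+\tau\|u\|_1\big).
\]
The right side is the support function of the closed convex set $C\sigma(\sqrt\eta B_2+\tau B_\infty)$, so $\widehat R-R$ belongs to that set. Since $\sqrt\eta\le\sqrt{2\eps}+\tau$, we conclude that $\widehat R-R\in C\sigma(\mc K_\eps+\tau B_\infty)$. Here $\tau\le(2\eps L/n)^{1/4}+\sqrt{L/n}$. Lemmas~\ref{lem:dec} and~\ref{lem:noise} now finish the argument exactly as in the proof of Theorem~\ref{thm:main}.
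\end{proof}

\section{Conclusion}
The unavoidable error caused by corrupted rewards in synchronous Q-learning is determined by the $\ell_p$ and $\ell_2$ norms of the occupancy measures of near-optimal policies. Joint estimation attains this error, while per-pair filtering pays the $\ell_1$ norm, which is the full horizon.

Two computational questions remain. We do not know whether the optimal corruption error can be reached in polynomial time for $p\ne2$. We also do not know whether an efficient algorithm can avoid the term $(\eps L/T)^{1/4}$; the evidence for a computational gap in robust sparse mean estimation~\cite{BB} suggests that some loss is necessary. Finally, our statistical terms are optimal only in the worst case, and it would be natural to make them instance-optimal as well.

\end{document}
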